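# Closest First: Nearest-Neighbor Condensation Without the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor condensation looks for a small subset of a labeled training set that still classifies every training point correctly. Flores-Velazco showed that the popular FCNN heuristic can select $\Omega(\kappa^2)$ points, where $\kappa$ is the number of nearest-enemy points. He also showed that SFCNN, which adds one point at a time, selects $O(\kappa\log\frac1\gamma)$ points, where $\gamma$ is the margin.

We improve both results. First, no function of $\kappa$ bounds FCNN: with two classes in $\mathbb R^3$ and $\kappa=2$, it can keep all but four points. In a sufficiently large fixed dimension, its worst-case size is $(1/\gamma)^{\Theta(\kappa)}$. Next, the bound for SFCNN is tight in $\mathbb R^3$ when its choices are arbitrary. Finally, if SFCNN always adds the misclassified point closest to the current subset, the margin disappears from the bound. In any normed space of fixed dimension it then selects $O(\kappa)$ points, which is worst-case optimal, in $O(n\kappa)$ time.

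## 1 Introduction

A *training set* is a set $P$ of $n$ labeled points in a metric space. The *nearest-neighbor rule* gives a query the label of the closest stored point, so its cost depends on how many points are stored. A subset $R\subseteq P$ is *consistent* if the rule, storing only $R$, labels all of $P$ correctly. Finding a small consistent subset is the *nearest-neighbor condensation* problem, introduced by Hart [11].

**Related work.** Finding a smallest consistent subset is NP-hard [13], and also hard to approximate [9]. Heuristics are used in practice, notably Angiulli's FCNN [1], which repeatedly adds a batch of misclassified points.

Flores-Velazco and Mount [6] analyzed such heuristics in terms of the number $\kappa$ of nearest-enemy points. Their RSS algorithm selects $2^{O(d)}\kappa$ points of Euclidean $\mathbb R^d$ in $O(n^2)$ time, and they showed that some training sets require $2^{\Omega(d)}\kappa$ points. They asked whether FCNN can be bounded in terms of $\kappa$.

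The closest work to ours is by Flores-Velazco [4]. He built training sets in $\mathbb R^3$, with eleven classes, on which FCNN selects $\Omega(\kappa/\xi)$ points. These sets have $\kappa=\Theta(1/\xi)$, so the lower bound is quadratic in $\kappa$ and leaves room for a polynomial upper bound. He then proved that SFCNN, which adds one arbitrary point of each batch, selects $O(\kappa\log\frac1\gamma)$ points in doubling spaces. (Single-point variants with another choice rule already appear in [1].) The logarithm is also present in the later coreset bounds of [7], including the one for a generalization of SFCNN. In another direction, the $k\ge\kappa$ border points of a Euclidean training set form a consistent subset, which can be found in $O(nk^2)$ time [3, 5].

**Contributions.** We determine the worst-case size for three ways of adding the points that FCNN proposes.

- **All at once (FCNN).** The algorithm can select $n-4$ points of a two-class set in $\mathbb R^3$ with $\kappa=2$ (Theorem 1). This answers the above question of [6] negatively. In a sufficiently large fixed dimension, its worst case is $(1/\gamma)^{\Theta(\kappa)}$ (Theorem 2).
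- **One at a time, arbitrarily (SFCNN).** The bound $O(\kappa\log\frac1\gamma)$ is tight for two classes in $\mathbb R^3$ (Theorem 3). Hence a better analysis alone cannot improve it.
- **One at a time, closest first.** The size drops to $2^{O(d)}\kappa$ in every $d$-dimensional normed space (Theorem 4). For fixed $d$, this attains the optimal size guarantee of RSS in $O(n\kappa)$ time instead of $O(n^2)$.

**Preliminaries.** The points of $P$ are distinct and belong to at least two classes. All ties are broken by one fixed ordering of $P$, and logarithms are in base 2.

Points with different labels are *enemies*. Let $\mathrm{ne}(x)$ be the nearest enemy of $x$, and $r(x)$ its distance from $x$. Then $\kappa=|\{\mathrm{ne}(x):x\in P\}|$, and the *margin* is $\gamma=\min_x r(x)/\operatorname{diam}P$.

Given $R\subseteq P$, the *owner* of $x$ is its nearest point in $R$. The point $x$ is *misclassified* if its owner is an enemy. If $q\in R$ owns some misclassified points, the one closest to $q$ is its *representative*. The *centroid* of a class is the point of $P$ closest to the mean of that class.

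FCNN starts with all centroids and adds all representatives in each round. SFCNN, as specified in [4], starts with one centroid and adds one representative in each iteration. Both stop when $R$ is consistent.

A representative is at least as close to an enemy, its owner, as to any other point of $R$. This gives the separation property used in [4]:

$$\mathsf d(a,b)\ge r(b)\quad\text{if $a$ is already in $R$ when the representative $b$ is added.}\tag{1}$$

The following lemma lets us prescribe centroids in Euclidean constructions.

**Lemma 1.** *Suppose that no nearest enemy in $P\subset\mathbb R^d$ is determined by a tie, and that $a\in P$ is the nearest enemy of at most one point. We can make $a$ the centroid of its class by adding points of that class arbitrarily close to $a$. This changes neither $\kappa$ nor any run whose initial set contains $a$.*

*Proof.* Let $w$ be the sum of $x-a$ over the class of $a$. If $w=0$, there is nothing to do. Otherwise, add $T$ distinct points $a-t_jw$, with $t_j>0$ and $\sum_j t_j<1$. The mean becomes $a+\theta w$ with $0<\theta<1/T$. For large $T$, its closest point is $a$.

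Now take the $t_j$ small enough. The new points have nearest enemy $\mathrm{ne}(a)$, and they are never misclassified when $a\in R$. Only a point whose nearest enemy was $a$ can get a new nearest enemy. There is at most one such point, so $\kappa$ is unchanged. ∎

## 2 Batches Can Be Arbitrarily Bad

**Theorem 1.** *For every even $n\ge8$, there is a two-class training set of $n$ points in Euclidean $\mathbb R^3$ that has $\kappa=2$ and a consistent subset of size 2, and on which FCNN selects $n-4$ points.*

The construction is a sequence of antipodal pairs approaching the origin. The bisector of each pair misclassifies the next pair, but no later one.

**The spiral.** Fix $m\ge2$. Let $\varphi=1/(10m)$ and $c=\cos2\varphi$, and define the unit vectors

$$u_i=\frac{\big((-1)^i\cos i\varphi,\ (-1)^i\sin i\varphi,\ \sqrt c\big)}{\sqrt{1+c}},\qquad 0\le i\le m.$$

They all have the same third coordinate $h>1/2$. Since $(1+c)\langle u_i,u_j\rangle=c+(-1)^{i-j}\cos((i-j)\varphi)$, there is a number $0<\beta\le2\varphi^2\le1/200$ such that

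$$\langle u_i,u_j\rangle=-\beta\ \text{ if }|i-j|=1,\qquad \langle u_i,u_j\rangle>0\ \text{ otherwise.}\tag{2}$$

Let $\lambda=1/\sqrt3$ and $H=20(m+2)$. The red points are

$$x_i=\lambda^{i-1}u_i\quad(1\le i\le m),\qquad z=\frac{3^{-m-1}}{H}\,e_3,\qquad f=He_3.$$

The blue points are their negatives. Write $R_i=\{\pm x_1,\dots,\pm x_i\}$.

**Lemma 2.** *The following statements hold, as do their images under $x\mapsto-x$.*

*(a) The unique nearest enemy of every red point is $-z$.*

*(b) The set $R_m$ is consistent. For $1\le i<m$, the set $R_i$ misclassifies exactly $\pm x_{i+1}$. The owner of $x_{i+1}$ is $-x_i$, both in $R_i$ and in $R_i\cup\{-x_{i+1}\}$.*

*Proof.* (a) For red points $x$ and $y$,

$$\|x+y\|^2-\|x\|^2=\|y\|^2+2\langle x,y\rangle.$$

For $y=z$, this is at most $3H\|z\|=3^{-m}$. Now let $y\ne z$. The inner product is negative only when $x$ and $y$ are consecutive points $x_j$, and then $2\langle x,y\rangle\ge-2\sqrt3\beta\|y\|^2$. So the expression is at least $\|y\|^2/2\ge3^{1-m}/2>3^{-m}$.

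(b) Let $y\notin R_i$ be a red point other than $x_{i+1}$. By (2) and $h>0$, we have $\langle y,x_j\rangle>0$ for all $j\le i$. Thus $y$ is closer to $x_j$ than to $-x_j$ for every such $j$, and its owner is red.

Now let $y=x_{i+1}$, and rescale so that $\|x_i\|=1$. Then

$$\|y+x_i\|^2=\tfrac43-2\beta\lambda<\tfrac43<\|y-x_i\|^2.$$

For $j<i$, we have $\|y\pm x_j\|^2\ge(\sqrt3-\lambda)^2=\frac43$. Finally, $\|y-(-y)\|^2=\frac43$. So $-x_i$ is the owner in both sets. ∎

*Proof of Theorem 1.* Take the spiral with $n=2m+4$. Lemma 2(a) gives $\kappa=2$. Every red point has a positive third coordinate, so $\{z,-z\}$ is consistent.

The red mean is $\mu=20e_3+w$ with $\|w\|\le1$. For a point $y$ in the unit ball with third coordinate $y_3$,

$$\|\mu-y\|^2-\|\mu\|^2=\|y\|^2-2\langle w,y\rangle-40y_3.$$

This is at most $3-40h$ for $y=x_1$. It is at least $-2-40\lambda h$ for every other training point in the unit ball. As $40h(1-\lambda)>5$, the point $x_1$ is the closest of these to $\mu$. Also, $\|\mu\pm f\|\ge H-21>22\ge\|\mu-x_1\|$.

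The centroids are therefore $\pm x_1$. By Lemma 2(b), FCNN goes through $R_1,\dots,R_m$ and selects $2m=n-4$ points. ∎

**The exact growth rate.** The spiral has an exponentially small margin, so one might still hope that FCNN is polynomial in $\kappa$ and $\log\frac1\gamma$. In fact its worst case is exponential in their product.

**Theorem 2.**

*(a) In a space of constant doubling dimension, FCNN selects at most $(2/\gamma)^{O(\kappa)}$ points from any initial set with at most one point per class.*

*(b) There is a constant $d$ with the following property. For all $k,m\ge1$, some two-class training set in Euclidean $\mathbb R^d$ has $\kappa=2k$ and $\gamma\ge2^{-m}/\kappa$, and FCNN selects at least $2^{km}$ of its points. For $m\ge\log\kappa$, this is at least $(1/\gamma)^{\kappa/4}$.*

*Proof of (a).* Suppose there are $c$ initial points and $T$ rounds. List the initial points, followed by one point added in each round. By (1), and because the initial points are mutual enemies, every listed point $b$ is at distance at least $r(b)$ from those before it.

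Apply the packing argument of [4] to this list. The listed points with a given nearest enemy and with $r(b)\in[\sigma,2\sigma)$ are $\sigma$-separated in a ball of radius $2\sigma$, so there are $O(1)$ of them. Hence $c+T=O(\kappa\log(2/\gamma))$. Each round at most doubles $R$, so $|R|\le c\,2^T\le 2^{c+T}$. ∎

The rest of this section proves (b). Doubling a batch of nearby points is the idea behind the multiplier arrangements of [4], where each doubling creates a proportional number of nearest enemies. Here, $m$ doublings cost only two nearest enemies.

**The groups.** There are $km$ *levels* $i=0,\dots,km-1$. Level $i$ lies in *block* $s=\lfloor i/m\rfloor$ and has *radius* $\rho=2^{-(i-sm)}$. Let $O_i=\{j2^{-i}:0\le j<2^i\}$. Level $i$ consists of three groups $A_i$, $B_i$, $C_i$, whose sets of *offsets* are, respectively,

$$O_i,\qquad O_i+2^{-i-2},\qquad O_{i+1}.$$

A group has one red and one blue point for each of its offsets. Each block also has a red and a blue *tip*, of radius $2^{-m}$. We write $s_v$ and $\rho_v$ for the block and radius of a point $v$.

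Define a symmetric function $g$ as follows. For enemies $v,w$ with offsets $o,o'$, let

$$g(v,w)=(o-o')^2+\begin{cases}4(i-i')^2-2&v\in A_i,\ w\in B_{i'},\\ 4(i-i')^2-1&v\in B_i,\ w\in C_{i'},\\ 4(i-i')(i-i'-1)-1&v\in A_i,\ w\in C_{i'}.\end{cases}$$

Let $g=1$ on all other enemy pairs, and $g=0$ on pairs of the same color. Offsets lie in $[0,1)$, so on enemy pairs:

- $g\in[-2,-1)$ between $A_i$ and $B_i$;
- $g\in[-1,0)$ between $C_i$ and $A_i\cup B_i\cup A_{i+1}$;
- $g\ge1$ otherwise.

**The embedding.** The *type* of a point in a group consists of its color, its letter, and the parities of its level and its block. Red tips and blue tips form two more types, for a total of 26.

Between two fixed distinct types, $g$ is either constant or of the form $\phi(v)+\psi(w)-8ii'-2oo'$. It can therefore be written as $\langle\alpha(v),\alpha'(w)\rangle$ with vectors in $\mathbb R^4$. In the nonconstant case, take $\alpha(v)=(\phi(v),1,i,o)$ and $\alpha'(w)=(1,\psi(w),-8i',-2o')$.

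For small $\eta>0$, build a unit vector $u_v$ for each point $v$. Reserve four coordinates for each unordered pair of distinct types. In these coordinates, points of the first type get $\sqrt\eta\,\alpha$, points of the second get $-\sqrt\eta\,\alpha'$, and all other points get zero. Each type also has a private coordinate, set to the positive value that makes $\|u_v\|=1$.

Place $v$ at $(2s_v,\rho_vu_v)$. These positions are distinct, and the dimension is $d=1+26+4\binom{26}2$. For points of different types,

$$\|v-w\|^2=D(v,w)+2\eta\rho_v\rho_w\,g(v,w),\qquad D(v,w)=4(s_v-s_w)^2+\rho_v^2+\rho_w^2.\tag{3}$$

For points of the same type, $\langle u_v,u_w\rangle\to1$ as $\eta\to0$, so $\|v-w\|^2<D(v,w)$. Choose $\eta$ so small that the term containing it reverses none of the finitely many strict inequalities used below.

By (3), the unique nearest enemy of each point is the opposite tip of its block, so $\kappa=2k$. Enemy distances exceed $2^{-m}$ and the diameter is less than $2k$, so $\gamma>2^{-m}/\kappa$. Use Lemma 1 to make the two points of $A_0$ the centroids. The extra points play no further role.

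**The selection.** We claim that FCNN adds $B_0,C_0,A_1,B_1,C_1,\dots$, one group per round. Suppose that $R$ is the union of $A_0$ and an initial segment of this sequence.

For $w\notin R$, let $F(w)$ be the set of points of $R$ that minimize $D(\cdot,w)$. These are the selected points of the last level reached among the blocks $s\le s_w$. They share one block and one radius, and they include both colors.

A point of $F(w)$ with the color of $w$ has squared distance at most $\min_{v\in R} D(v,w)$ from $w$. By (3), an enemy $v$ can therefore own $w$ only if $v\in F(w)$ and $g(v,w)<0$.

Now let $w$ belong to the next group. A selected point $v$ of the same type as $w$ is at least two levels earlier, so it is not in $F(w)$. It cannot own $w$:

- If $s_v=s_w$, then $\rho_v\ge4\rho_w$ and $\|v-w\|^2\ge9\rho_w^2$, whereas $D(\cdot,w)\le5\rho_w^2$ on $F(w)$.
- Otherwise $s_v\le s_w-2$ and $\|v-w\|^2\ge16$, whereas $D(\cdot,w)\le6$ on $F(w)$.

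So, by (3), the owner of $w$ is the point of $F(w)$ that minimizes $g(\cdot,w)$. There are three cases.

1. *$R$ ends with $A_i$.* Only points of $B_i\cup C_i$ can be misclassified. The point of $A_i$ with offset $o$ owns exactly one point of $B_i$, its enemy with offset $o+2^{-i-2}$. By (3), this point is closer to it than any enemy in $C_i$. The representatives are thus exactly $B_i$.
2. *$R$ ends with $B_i$.* Only points of $C_i$ can be misclassified. A point of $C_i$ with offset $o\in O_i$ is owned by its enemy in $A_i$ with offset $o$. One with offset $o+2^{-i-1}$ is owned by its enemy in $B_i$ with offset $o+2^{-i-2}$. These owners are distinct, so the representatives are exactly $C_i$.
3. *$R$ ends with $C_i$.* Only points of $A_{i+1}$ can be misclassified. Each is owned by its enemy in $C_i$ with the same offset, so the representatives are exactly $A_{i+1}$.

This proves the claim. The last group alone has $2^{km+1}$ points, which completes the proof of Theorem 2. ∎

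## 3 One by One Is Not Enough

Lemma 2(b) says that the two points of a pair can also be added one after the other. This turns the spiral into a lower bound for SFCNN.

**Theorem 3.** *For all $k\ge1$ and $m\ge\max(2,\log k)$, there is a two-class training set in Euclidean $\mathbb R^3$ with $\kappa=4k$ and $\log\frac1\gamma=\Theta(m)$ on which some run of SFCNN selects $2k(m+1)=\Omega(\kappa\log\frac1\gamma)$ points.*

*Proof.* Form a *gadget* from the spiral by deleting $\pm f$ and adding two *starters* $a^\pm=\frac32e_2\pm\frac1{10}u_0$, with $a^+$ red and $a^-$ blue. Every other point $y$ of the gadget has $\|y\|\le1$ and second coordinate $|y_2|\le\frac1{10}$. Hence

$$1.76\le\|a^\pm-y\|^2-\|y\|^2\le2.76.\tag{4}$$

The starters are thus each other's nearest enemies, and every other point still has $z$ or $-z$ as its nearest enemy. The gadget has diameter at most 2.

Suppose exactly one point of the gadget is selected, and that it is a starter. Its representative is the other starter, which we add. The bisector of the starters is $u_0^\perp$, so by (2) they misclassify exactly $\pm x_1$. Add $-x_1$. By (4), $\|x_1-a^-\|^2\le3.76<\|2x_1\|^2$. So $x_1$ is still the representative of $a^-$, and we add it.

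Now suppose the selected set is $R_i\cup\{a^\pm\}$. The starters misclassify none of the remaining points, and by (4) they are too far away to own $\pm x_{i+1}$. By Lemma 2(b), we can add $-x_{i+1}$ and then $x_{i+1}$. Here we use that a selected point never gains ownership of a point when $R$ grows. The gadget ends up correctly classified, with $2(m+1)$ selected points.

Take $k$ copies $G_0,\dots,G_{k-1}$ of the gadget, with $G_j$ translated by $-10je_2$. Different copies are more than 8 apart. Once a starter of a copy is selected, the above steps can be carried out there regardless of the other copies.

We process the copies in order, and fix their colors as we go. When $G_0,\dots,G_{j-1}$ are finished, let $q$ be the owner of the starter $a^+$ of $G_j$. Swap the two colors in $G_j$ if necessary, so that this starter is an enemy of $q$.

Let $\Delta\ge8$ be the difference between the second coordinates of $q$ and this starter. All points lie within distance 1 of the $e_2$-axis, so the starter is at distance at most $\sqrt{\Delta^2+4}\le\Delta+\frac14$ from $q$. The non-starters of $G_j$, and all points of later copies, are at distance at least $\Delta+1.4$. Earlier copies contain no misclassified point. So the representative of $q$ is a starter of $G_j$, and the run continues there.

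Finally, use Lemma 1 to make $a^+\in G_0$ a centroid, and start the run from it. We have $\kappa=4k$ and $1/\gamma=\Theta(k/\|z\|)=2^{\Theta(m)}$. ∎

## 4 Closest First

In the last construction, the run keeps passing over a misclassified point that is closer to $R$ than the one it adds. We now forbid this.

> **Closest-first SFCNN**
>
> **Input:** a training set $P$ and a nonempty initial set $R_0\subseteq P$, by default one centroid.
>
> 1. $R\gets R_0$.
> 2. While some point is misclassified, add to $R$ the misclassified point closest to $R$.
> 3. Return $R$.

The added point is the representative of its owner. So this is a legal run of SFCNN, and it keeps the guarantees of [4].

**Theorem 4.** *In any $d$-dimensional normed space, closest-first SFCNN returns a consistent subset $R$ with*

$$|R|\le2^{O(d)}\,(\kappa+|R_0|).$$

*It uses $O(n|R|)$ distance evaluations and other operations. In particular, for fixed $d$ and one initial point, it selects $O(\kappa)$ points in $O(n\kappa)$ time.*

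A consistent subset meets every class, so the theorem implies that there are at most $2^{O(d)}\kappa$ classes. The bound $2^{O(d)}\kappa$ therefore also holds when $R_0$ contains all centroids.

Let $N=\{\mathrm{ne}(x):x\in P\}\cup R_0$. Call the points selected in step 2 *added* points. We use the standard volume bound: a ball of radius $t$ contains at most $(1+2t/\delta)^d$ points with pairwise distances at least $\delta$. Set

$$M=9^d,\qquad\Lambda=2(M+1).$$

**Long annuli.** The logarithm in [4] comes from paying for every scale around a nearest enemy. The next lemma pays only once for a whole range of scales that contains no point of $N$. Its last step is a cone argument, as in Stone [12] and in the analysis of RSS [6]. RSS sorts its points to make that argument work. The first two steps show that the closest-first rule produces enough of that order by itself.

**Lemma 3.** *Let $K\subseteq N$ contain two enemies, and place the origin at a point of $K$. Suppose the points of $K$ have norm at most $\varepsilon$, and those of $N\setminus K$ have norm at least $L$. Then at most $M^2+1$ added points have norm in $I=[\Lambda\varepsilon,L/12]$.*

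*Proof.* Assume that $I$ is nonempty. Every $x\in P$ has an enemy in $K$, so $r(x)\le\|x\|+\varepsilon$. If $\|x\|\le L/3$, it follows that $\|\mathrm{ne}(x)\|\le2L/3+\varepsilon<L$. Therefore

$$\mathrm{ne}(x)\in K\quad\text{and}\quad\|x\|-\varepsilon\le r(x)\le\|x\|+\varepsilon\qquad\text{whenever }\|x\|\le L/3.\tag{5}$$

Let $\sigma\in I$. By (1) and (5), the added points with norm in $[\sigma,2\sigma]$ are pairwise at least $\sigma/2$ apart. So, over the whole run,

$$\text{at most $M$ added points have norm in }[\sigma,2\sigma].\tag{6}$$

The interval $[\sigma,2\sigma]$ contains $M+1$ disjoint intervals of the form $(s,s+2\varepsilon]$. One of them contains the norm of no added point. Call it a *gap for $\sigma$*.

Relative to a gap, call $x\in P$ *inner* if $\|x\|\le s$, and *outer* if $\|x\|>s+2\varepsilon$. Since $R_0\subseteq N$, every point that is ever in $R$ is inner or outer. Moreover,

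$$\|x-y\|>s+\varepsilon\qquad\text{if $x$ is inner, $y$ is outer, and they are enemies.}\tag{7}$$

Indeed, if $\|y\|\le L/3$, then $\|x-y\|\ge r(y)>s+\varepsilon$ by (5). Otherwise $\|x-y\|>L/3-s>s+\varepsilon$, because $s+2\varepsilon\le L/6$.

*Step 1: at most one point with norm in $I$ is added while $R\cap K=\emptyset$.*

Use a gap for $\sigma=L/12$, so that all points with norm in $I$ are inner. We may assume $R_0\cap K=\emptyset$, and then all of $R_0$ is outer. Let $b$ be the first inner point added, if any. If $b\in K$, we are done. Otherwise, let $p=\mathrm{ne}(b)\in K$.

We have $\|p-b\|\le s+\varepsilon$, and every outer point is farther than $s+\varepsilon$ from $p$. So, as long as $b$ is the only inner point of $R$, it owns $p$. Being its nearest enemy, $p$ is its representative.

Let $b'$ be the next inner point added. It is chosen while $p$ is misclassified, so by the closest-first rule it is within $s+\varepsilon$ of its owner. By (7), this owner is inner, and so it is $b$. Hence $b'=p\in K$, which proves the step.

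Call a point *late* if its norm is in $I$ and it is added when $R$ already meets $K$.

*Step 2: if $a$ and $b$ are late and $\|b\|>2\|a\|$, then $a$ is added before $b$.*

Use a gap for $\sigma=\|a\|$, so that $a$ is inner and $b$ is outer. Once $R$ meets $K$, every inner point is within $s+\varepsilon$ of $R$. When $b$ is chosen, its distance to $R$ is at least $r(b)>s+\varepsilon$. By the closest-first rule, no inner point is misclassified at that moment.

Adding an outer point preserves this property. If that point becomes the owner of an inner point, the two are within distance $s+\varepsilon$, so by (7) they have the same label. While the property holds, only outer points can be added. By induction, no inner point is added after $b$.

*Step 3: cones.*

A maximal $\frac14$-separated subset of the unit sphere has at most $M$ points. So the late points can be split into at most $M$ parts, in each of which the directions $x/\|x\|$ are pairwise within distance $\frac12$.

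Suppose that $a$ and $b$ lie in the same part and $\|b\|>2\|a\|$. Then

$$\|a-b\|\le\Big\|a-\tfrac{\|a\|}{\|b\|}\,b\Big\|+\|b\|-\|a\|\le\|b\|-\tfrac12\|a\|<\|b\|-\varepsilon\le r(b).$$

By Step 2, $a$ is added before $b$, so this contradicts (1).

The norms in each part therefore lie in one interval $[\sigma,2\sigma]$ with $\sigma\in I$. By (6), there are at most $M^2$ late points. Step 1 accounts for one more point. ∎

**Size upper-bound.** It remains to count the scales at which $N$ has some structure. There are only linearly many, for the same reason that well-separated pair decompositions [2] and net-trees [10] have linear size. We give a direct argument.

*Proof of Theorem 4.* For an added point $b$, write $p=\mathrm{ne}(b)$ and $r=r(b)$. Call $b$ *crowded* if some $p'\in N$ satisfies

$$\frac r{4\Lambda}<\|p-p'\|<25r,$$

and *isolated* otherwise.

*Isolated points.* Let $K(b)$ be the set of points of $N$ within distance $r/(4\Lambda)$ of $p$. As $b$ is an enemy of $p$, we have $r(p)\le r$. Since $b$ is isolated, $K(b)$ contains the two enemies $p$ and $\mathrm{ne}(p)$. Also,

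$$\operatorname{diam}K(b)\le\frac r{2\Lambda},\qquad\mathsf d\big(K(b),N\setminus K(b)\big)\ge24r.\tag{8}$$

Any two such sets $K,K'$ are nested or disjoint. Otherwise, take $x\in K\cap K'$, $y\in K\setminus K'$ and $y'\in K'\setminus K$. Then (8) gives both $\|x-y\|<\|x-y'\|$ and the reverse inequality. A laminar family of subsets of $N$, each of size at least two, has fewer than $|N|$ members.

Fix one member $K$, and place the origin in it. Let $\varepsilon=\operatorname{diam}K$ and $L=24\max\{r(b):K(b)=K\}$. By (8), Lemma 3 applies. Every $b$ with $K(b)=K$ satisfies

$$\Lambda\varepsilon\le r(b)/2\le\|b\|\le2r(b)\le L/12.$$

So there are at most $(M^2+1)|N|$ isolated points in total.

*Crowded points.* Order $N$ as $p_1,p_2,\dots$ by farthest-first traversal [8]. That is, $p_j$ maximizes the distance $\tau_j$ to $\{p_1,\dots,p_{j-1}\}$, and $\tau_1=\infty$. The $\tau_j$ are nonincreasing. For any $t>0$, every point of $N$ is within distance $t$ of the prefix $\{p_j:\tau_j>t\}$.

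Let $b$ be crowded with witness $p'$, and let $\delta=\|p-p'\|$. The prefix for $t=\delta/4$ contains a point within $\delta/4$ of $p$ and a point within $\delta/4$ of $p'$. These two points are distinct and at most $3\delta/2$ apart. The later one, $p_j$, thus has $\delta/4<\tau_j\le3\delta/2$. Charge $b$ to $p_j$. Since $r/(4\Lambda)<\delta<25r$,

$$\|b-p_j\|\le r+\tfrac54\delta<33r,\qquad\frac{\tau_j}{38}<r<16\Lambda\tau_j.$$

For fixed $j$, the possible values of $r$ are covered by $\lceil\log(608\Lambda)\rceil=O(d)$ intervals $[\sigma,2\sigma)$. By (1), the points charged to $p_j$ with $r$ in one such interval are $\sigma$-separated. They lie within $66\sigma$ of $p_j$, so there are at most $133^d$ of them.

Adding the two counts, and using $|N|\le\kappa+|R_0|$, we get

$$|R|\le|R_0|+\Big(81^d+1+133^d\lceil\log(608\Lambda)\rceil\Big)(\kappa+|R_0|).$$

For the running time, store each point's owner and its distance to that owner. One scan of $P$ finds the next point to add, and another updates the stored values. ∎

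**Optimality.** By [6, Theorem 4], there are Euclidean training sets all of whose consistent subsets have $2^{\Omega(d)}\kappa$ points. Theorem 4 is thus optimal up to the constant in the exponent.

The norm cannot be replaced by an arbitrary doubling metric. Take a star with a red center and blue leaves at distances $2^{-1},\dots,2^{-m}$ from it, under the shortest-path metric. This space has constant doubling dimension, $\kappa=2$, and $\log\frac1\gamma=\Theta(m)$. Every consistent subset contains the center. Each leaf is closer to the center than to any other leaf, so the subset also contains all $m$ leaves.
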